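\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bn}{\bm n}
\newcommand{\be}{\bm e}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
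\DeclareMathOperator{\tr}{tr}

\title{\LARGE\bf Lossless Polynomial Transport Certificates for Elliptic Switching Diffusions on Compact Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A switching diffusion may contract a transport cost even though every mode-weighted certificate fails. We study finitely many modes with Lipschitz drift and diffusion coefficients and bounded Lipschitz switching rates. On $\R^n$ and on compact convex $C^2$ domains with normal reflection, one pointwise inequality is necessary and sufficient for constant-one contraction of a continuous cost that vanishes on the diagonal, is $C^2$ elsewhere, and has nonnegative outward normal derivatives. For a common constant diffusion matrix, it also gives the exact rate of the mode-weighted cost of Zhu and Zhang. The main result is a converse theorem for compact domains and uniformly elliptic noise. Suppose that some bounded Borel cost dominating a positive multiple of the product distance is contracted at a given rate. Then every smaller positive rate has a strict certificate that is polynomial in the two positions and their distance and can be verified on a finite mesh. In a two-mode example where no mode-weighted cost contracts, we certify the rate $0.24$ and show that no cost in the above class exceeds $0.33$.
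\end{abstract}

\section{Introduction}

In a state-dependent switching diffusion, the mode selects the continuous dynamics and the position determines how fast the mode changes. Two copies started at nearby positions can therefore fall into different modes and then move apart. A contraction estimate has to weigh this effect against the drift, the noise, and the later meeting of the modes.

Exponential convergence for switching processes has been derived from average contraction, $M$-matrix conditions, and Harris-type arguments \cite{benaim,cloez,shao}, and recently from minorization under degenerate noise \cite{cheng}. Without switching, mirror coupling \cite{lindvall} and concave functions of the distance give rates for drifts that are not contractive \cite{chenwang,eberle}; see \cite{monmarche} for recent $L^p$ results. For a \emph{given} cost, the relation between contraction and optimal coupling generators is known for several classes of chains, diffusions, and L\'evy processes \cite{chen,veysseire,chengliwu,kang}. Optimization \emph{over} the metric has been studied for Markov chains \cite{bordewich,vollering}, and Salez \cite{salez} identifies the optimum with the spectral gap for finite monotone chains.

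The closest work is that of Zhu and Zhang \cite{zz}. They seek a computable $\eta$ for which
\begin{equation}
 \cW_c(\mu P_t,\tilde\mu P_t)\le e^{-\eta t}\cW_c(\mu,\tilde\mu),\qquad t\ge0,
 \label{eq:goal}
\end{equation}
and give sufficient conditions for the cost $a_{ij}\|x-y\|+\beta_{ij}$ when all modes share one constant isotropic diffusivity. Their test can lose rate through its coefficient envelopes, its coupling, and the form of its cost. When it fails, nothing follows about the process. Mode-dependent and anisotropic noise are left open there.

We remove all three losses for uniformly elliptic noise on a compact convex domain. Let $\eta_\star$ be the supremum of the rates at which point masses contract in some bounded Borel cost that dominates a positive multiple of the product distance. Theorem~\ref{thm:lossless} states that a rate $\eta>0$ has a strict polynomial certificate if and only if $\eta<\eta_\star$. Every such certificate passes a finite mesh test, so the finitely verifiable rates approach $\eta_\star$. The noise may depend on both mode and position. We are not aware of an earlier converse of this kind, even for a single mode in several dimensions.

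The first ingredient is an exact test for a fixed cost, Theorem~\ref{thm:exact}. It adapts the infinitesimal viewpoint of \cite{chen,veysseire} to reflected hybrid processes, holds also on $\R^n$ and for degenerate noise, and contains \cite[Thm.~1]{zz}. The converse is harder because the test minimizes over couplings. Its solutions need not form a convex set, and mollification need not preserve them. We first replace the given cost by a multiplicative inf-convolution, which loses little rate and has the correct sign at the boundary. Mollifying this function produces a violation that is small in an integral norm. The solution of a Pucci equation then removes the violation with a correction that is small in $C^1$.

\section{Reflected Switching Diffusion}
\label{sec:model}

\subsection{Hybrid state process}

The state space is $\X=\Omega\times\M$ with $\M=\{1,\ldots,M\}$. The set $\Omega$ is $\R^n$, or a compact convex body with $C^2$ boundary and outward unit normal $\bn$. The process $Z_t=(X_t,\sigma_t)$ solves
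\begin{equation}
 \dd X_t=f_{\sigma_t}(X_t)\dd t+\sqrt2\,G_{\sigma_t}(X_t)\dd W_t-\bn(X_t)\dd K_t,
 \label{eq:sde}
\end{equation}
and $\sigma_t$ jumps from $i$ to $k\ne i$ at rate $\lambda_{ik}(X_t)$. The continuous nondecreasing process $K$ grows only when $X_t\in\partial\Omega$. On $\R^n$, all boundary terms and conditions are omitted. We write $A_i=G_iG_i^\top$.

\begin{assumption}[Coefficient regularity]
\label{ass:reg}
The maps $f_i:\Omega\to\R^n$ and $G_i:\Omega\to\R^{n\times n}$ are Lipschitz. The rates $\lambda_{ik}\ge0$ are bounded and Lipschitz.
\end{assumption}

Assumption~\ref{ass:reg} is in force throughout. Fix $\Lambda>2\max_i\sup_x\sum_{k\ne i}\lambda_{ik}(x)$, and let $q_i(x)$ be the probability vector on $\M$ whose $k$th entry is $\lambda_{ik}(x)/\Lambda$ for $k\ne i$. For a fixed mode, \eqref{eq:sde} has a pathwise unique strong solution \cite{tanaka}. Redrawing the mode from $q_{\sigma_{t-}}(X_t)$ at the points of a Poisson process of rate $\Lambda$ constructs $Z$. Its semigroup is $P_t$.

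The model of \cite{zz} is the case $G_i=\sqrt\nu I$. In that case, under the core hypothesis of \cite[Prop.~1]{zz}, the probability-valued weak solutions of the no-flux Fokker-Planck-Kolmogorov system are the curves $\mu P_t$, and our estimates apply to them.

\subsection{Two preliminary estimates}

Convexity is used through the inequality
\begin{equation}
 \langle x-y,\bn(x)\rangle\ge0,\qquad x\in\partial\Omega,\ y\in\Omega.
 \label{eq:convex}
\end{equation}
The letter $N$ denotes a finite constant that may change from line to line.

\begin{lemma}[Synchronous coupling]
\label{lem:sync}
There is $L>0$ such that copies started at $(x,i)$ and $(x',i)$ can be coupled with
\begin{align*}
 \E\big[\|X_t-X_t'\|^2\ind_{\{T>t\}}\big]&\le e^{Lt}\|x-x'\|^2,\\
 \Pr(T\le t)&\le Lte^{Lt}\|x-x'\|,
\end{align*}
where $T$ is the first time at which their modes differ.
\end{lemma}

\begin{proof}
Use the same Brownian motion and Poisson process, and couple the mode draws maximally. By \eqref{eq:convex}, reflection does not increase $\|X-X'\|^2$. It\^o's formula and Gronwall's lemma give $\E\|X_{t\wedge T}-X'_{t\wedge T}\|^2\le e^{Lt}\|x-x'\|^2$. The intensity of $T$ is at most $L\|X_t-X_t'\|$ for large $L$, and integration gives the second bound.
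\end{proof}

\begin{lemma}[Short-time moments]
\label{lem:moments}
Let $Z_0=(x,i)$ with $x$ interior. As $t\downarrow0$,
\begin{align*}
 &\E\|X_t-x\|^4=O(t^2),\quad \E[X_t-x]=tf_i(x)+o(t),\\
 &\E\|X_t-x-\sqrt2\,G_i(x)W_t\|^2=o(t),\\
 &\Pr(\sigma_t=k)=t\lambda_{ik}(x)+o(t),\qquad k\ne i.
\end{align*}
\end{lemma}

\begin{proof}
It\^o's formula for $\|X_t-x\|^2$, \eqref{eq:convex}, and the Burkholder and Gronwall inequalities yield $\E\sup_{s\le t}\|X_s-x\|^4=O(t^2)$. Thus $\partial\Omega$ is reached by time $t$ with probability $O(t^2)$. The integral $\int_0^t\bn\dd K$ vanishes outside this event and, by \eqref{eq:sde}, has $L^4$ norm $O(\sqrt t)$. By H\"older's inequality its $L^2$ norm is $O(t)$ and its $L^1$ norm is $O(t^2)$. The remaining claims follow from \eqref{eq:sde} and the jump compensator, because the coefficients evaluated at $Z_s$ converge in $L^2$ to their initial values as $s\downarrow0$.
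\end{proof}

\section{Transport Costs and the Optimal Rate}
\label{sec:costs}

A pair of states is written $p=(z,\tilde z)=(x,i,y,j)$. We put $\xi=(x,y)$, $r=\|x-y\|$, and $u(p)=u_{ij}(\xi)$ for functions on $\X^2$. The product distance is $d_0(p)=r+\ind_{\{i\ne j\}}$, and the diagonal is $\D=\{d_0=0\}$.

A \emph{cost} is a Borel function $c:\X^2\to[0,\infty)$. With $\Pi(\mu,\tilde\mu)$ denoting the set of couplings, define
\begin{align*}
 \cW_c(\mu,\tilde\mu)&=\inf_{\Gamma\in\Pi(\mu,\tilde\mu)}\int c\dd\Gamma,\\
 \cT_tc(p)&=\cW_c(\delta_zP_t,\delta_{\tilde z}P_t).
\end{align*}
We say that $c$ is \emph{contracted at rate $\eta$} if $\cT_tc\le e^{-\eta t}c$ for all $t\ge0$. For continuous $c$, this is equivalent to \eqref{eq:goal} for all probability laws, by convexity of the optimal cost \cite[Thm.~4.8]{villani}.

Three classes of costs will appear. A cost is \emph{affine} if
\begin{equation}
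 c_{ij}(x,y)=a_{ij}\|x-y\|+\beta_{ij},
 \label{eq:affine}
\end{equation}
with all $a_{ij}>0$, $\beta_{ii}=0$, and $\beta_{ij}>0$ for $i\ne j$. The mode-weighted costs of \cite{zz} are affine with $a_{ij}=\min\{v_i,v_j\}$.

A cost is \emph{regular} if it is continuous, vanishes on $\D$, and off $\D$ is $C^2$ up to the boundary and satisfies
\begin{equation}
\begin{aligned}
 \langle\nabla_xc,\bn(x)\rangle&\ge0&&\text{if }x\in\partial\Omega,\\
 \langle\nabla_yc,\bn(y)\rangle&\ge0&&\text{if }y\in\partial\Omega.
\end{aligned}
\label{eq:neumann}
\end{equation}
Nondecreasing functions of $r$ satisfy \eqref{eq:neumann} by \eqref{eq:convex}.

On compact $\Omega$, a cost is \emph{admissible} if it is bounded and $c\ge md_0$ for some $m>0$. It need not be continuous or symmetric, or satisfy the triangle inequality. The \emph{optimal rate} is
\begin{equation}
\begin{split}
 \eta_\star=\sup\{\eta:\ &\text{some admissible cost}\\
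 &\text{is contracted at rate }\eta\}.
\end{split}
\label{eq:etastar}
\end{equation}
This is the analogue of the optimal curvature in \cite{salez}. The cost $\ind_{\X^2\setminus\D}$ shows that $\eta_\star\ge0$. Some lower bound on $c$ is needed in \eqref{eq:etastar}: for $M=1$, $f(x)=-x$, and constant $G$, the cost $r^k$ is contracted at rate $k$ for every $k>0$.

\section{Generator Certificate and Its Converse}
\label{sec:certificate}

\subsection{The optimal coupling operator}

For $C\in\R^{n\times n}$ of operator norm at most one, set
\begin{equation*}
 \Sigma^C(p)=\begin{bmatrix}A_i(x)&G_i(x)CG_j(y)^\top\\ G_j(y)C^\top G_i(x)^\top&A_j(y)\end{bmatrix}\succeq0.
\end{equation*}
If $u_{ij}$ has a second-order Taylor expansion at $\xi$, define
\begin{align}
 \cL^Cu(p)&=f_i(x)^\top\nabla_xu+f_j(y)^\top\nabla_yu+\tr(\Sigma^C\nabla^2u),\notag\\
 \cJ u(p)&=\Lambda\min_{\pi}\sum_{k,l}\pi_{kl}[u_{kl}(\xi)-u_{ij}(\xi)],\notag\\
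 \cH u(p)&=\min_{\|C\|\le1}\cL^Cu(p)+\cJ u(p),
 \label{eq:H}
\end{align}
where $\pi$ ranges over $\Pi(q_i(x),q_j(y))$. Thus $\cJ$ is an $M\times M$ transportation problem. The minimum over $C$ equals
\begin{equation}
 \cL^0u-2\|G_i(x)^\top\nabla^2_{xy}u\,G_j(y)\|_*,
 \label{eq:nuclear}
\end{equation}
where $\|\cdot\|_*$ is the sum of the singular values.

The value $\cJ u(p)$ is Lipschitz in the numbers $u_{kl}(\xi)$. When these are bounded, it is also Lipschitz in the two marginals, as one sees by gluing a plan to maximal couplings of the old and new marginals. Moreover, at interior points where both sides are defined,
\begin{equation}
 u\le v,\ u(p)=v(p)\quad\Longrightarrow\quad\cH u(p)\le\cH v(p).
 \label{eq:comparison}
\end{equation}

\begin{lemma}[Short-time lower bound]
\label{lem:lower}
Let $u$ be a continuous cost. If $\xi$ is interior and $u_{ij}$ has a second-order Taylor expansion at $\xi$, then
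\begin{equation*}
 \liminf_{t\downarrow0}t^{-1}[\cT_tu(p)-u(p)]\ge\cH u(p).
\end{equation*}
\end{lemma}

\begin{proof}
Along a sequence $t\downarrow0$ realizing the lower limit, take couplings $(Z_t,\tilde Z_t)$ that are optimal within $t^2$. Put $Y=(X_t-x,\tilde X_t-y)$ and $B=\{(\sigma_t,\tilde\sigma_t)\ne(i,j)\}$. Let $Q$ be the linear plus quadratic part of the expansion. Since $u$ is continuous and nonnegative, for each $\eps>0$ there is $N$ with
\begin{align*}
 u(Z_t,\tilde Z_t)\ge{}&u_{\sigma_t\tilde\sigma_t}(\xi)+Q(Y)-\eps\|Y\|^2-N\|Y\|^3\\
 &-\ind_B\big(\eps+N\|Y\|+N\|Y\|^2\big).
\end{align*}
Lemma~\ref{lem:moments} gives $\Pr(B)=O(t)$ and $\E\|Y\|^4=O(t^2)$. By H\"older's inequality, the subtracted terms have expectation $\eps\,O(t)+o(t)$.

By gluing, the coupling can be extended to carry the values $W_t,\tilde W_t$ of the two driving Brownian motions. The matrix $C=t^{-1}\E[W_t\tilde W_t^\top]$ has norm at most one by Cauchy-Schwarz. Lemma~\ref{lem:moments} then gives $\E Q(Y)=t\cL^Cu(p)+o(t)$.

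Along a subsequence, $(\Lambda t)^{-1}\Pr(\sigma_t=k,\tilde\sigma_t=l)$ converges to some $\pi_{kl}$ for every $(k,l)\ne(i,j)$. By Lemma~\ref{lem:moments} and the choice of $\Lambda$, these limits sum to at most one, and assigning the remaining mass to $(i,j)$ gives a plan in $\Pi(q_i(x),q_j(y))$. Hence $\E u_{\sigma_t\tilde\sigma_t}(\xi)\ge u(p)+t\cJ u(p)+o(t)$. Add the estimates and let $\eps\downarrow0$.
\end{proof}

\begin{lemma}[Verification]
\label{lem:verify}
Let $u$ be a continuous cost, $\eta\in\R$, and $h\ge0$. Either let $U=\X^2$, or let $U=\X^2\setminus\D$ and assume $u=0$ on $\D$. Suppose that, on $U$, the function $u$ is $C^2$, satisfies \eqref{eq:neumann}, and obeys $\cH u\le-\eta u+h$. Then
\begin{equation}
 e^{\eta t}\cT_tu(p)\le u(p)+h\int_0^te^{\eta s}\dd s.
 \label{eq:verify}
\end{equation}
\end{lemma}

\begin{proof}
The case $p\notin U$ is trivial. Choose Borel minimizers $C(\cdot)$ and $\pi(\cdot)$ in \eqref{eq:H} on $U$. Because $C(\cdot)$ may be discontinuous, we freeze it over time steps of length $\Delta$.

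Construct $p_s=(Z_s,\tilde Z_s)$ from $p$ as follows. Put $\underline s=\Delta\lfloor s/\Delta\rfloor$ and $C_s=C(p_{\underline s})$. Drive $X$ by $W$ and $\tilde X$ by the Brownian motion
\begin{equation*}
 \dd\tilde W_s=C_s^\top\dd W_s+(I-C_s^\top C_s)^{1/2}\dd W_s',
\end{equation*}
where $W'$ is an independent Brownian motion. At the Poisson times, draw the two modes from $\pi(p_{s-})$. For a large integer $k$, let $\tau$ be the first time at which $\|X\|+\|\tilde X\|\ge k$ or, if $U\ne\X^2$, at which $d_0\le1/k$. After $\tau$, use Lemma~\ref{lem:sync} if the modes agree and independent copies otherwise. Each component follows the construction of Section~\ref{sec:model}, so its law does not depend on $k$ or $\Delta$.

Before $\tau$, the pair stays in a compact subset of $U$. The reflection terms in It\^o's formula are nonpositive by \eqref{eq:neumann}. Therefore $e^{\eta t}\E[u(p_t)\ind_{\{\tau>t\}}]$ is at most the right side of \eqref{eq:verify} plus
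\begin{equation*}
 \E\int_0^{t\wedge\tau}e^{\eta s}\Big(\cL^{C_s}u-\min_{\|C\|\le1}\cL^Cu\Big)(p_s)\dd s.
\end{equation*}
The integrand is bounded, and it is uniformly small when $p_s$ is close to $p_{\underline s}$. Stochastic continuity of the two marginals shows that this term tends to zero with $\Delta$. Choose $\Delta$ to make it at most $1/k$, and let $\Gamma_k$ be the law of $p_t$.

The $\Gamma_k$ have fixed marginals, so a subsequence converges weakly to a coupling $\Gamma$. Let $g\in C_c(\X^2)$ with $0\le g\le u$. The probability that $\|X\|+\|\tilde X\|$ reaches $k$ by time $t$ tends to zero. After an exit through $d_0\le1/k$, Lemma~\ref{lem:sync} makes $d_0(p_t)$ uniformly small in probability, and in this case $g$ vanishes on $\D$. Thus $\E[g(p_t)\ind_{\{\tau\le t\}}]\to0$, and $e^{\eta t}\int g\dd\Gamma$ is at most the right side of \eqref{eq:verify}. Let $g\uparrow u$.
\end{proof}

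\subsection{Exact test for a given cost}

\begin{thm}[Exact contraction test]
\label{thm:exact}
Let Assumption~\ref{ass:reg} hold and let $\eta\in\R$.

(a) A regular cost $c$ is contracted at rate $\eta$ if and only if
\begin{equation}
 \cH c\le-\eta c\qquad\text{on }\X^2\setminus\D.
 \label{eq:test}
\end{equation}

(b) Suppose that all $G_i$ equal one constant matrix. An affine cost $c$ is contracted at rate $\eta$ if and only if, for all $i,j$ and all $x\ne y$,
\begin{equation}
 \frac{a_{ij}}r\langle x-y,f_i(x)-f_j(y)\rangle+\cJ c(p)\le-\eta c(p).
 \label{eq:affinetest}
\end{equation}
\end{thm}

\begin{proof}
In (a), Lemma~\ref{lem:lower} gives necessity at interior points, and continuity extends it to the boundary. Sufficiency is Lemma~\ref{lem:verify} with $h=0$.

In (b), $c_{ij}$ is convex, so $\tr(\Sigma^C\nabla^2c)\ge0$ for $x\ne y$, with equality at $C=I$. The left side of \eqref{eq:affinetest} is therefore $\cH c$, and necessity follows as before.

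Conversely, assume \eqref{eq:affinetest} and put $\Psi=\cJ c+\eta c$. Let $y$ tend to an interior point $x$ from two opposite directions and average the limits. This gives $\Psi(x,i,x,j)\le0$, which extends to all $x\in\Omega$. Replacing the values $c_{kl}(x,y)$ by $\beta_{kl}$, and then $q_j(y)$ by $q_j(x)$, shows that $\Psi\le Nr$ everywhere.

As in \cite{zz}, set $r_\eps=(r^2+\eps^2)^{1/2}$ and $u=a_{ij}r_\eps+\beta_{ij}$. This function is smooth, satisfies \eqref{eq:neumann}, and obeys $c\le u\le c+N\eps$. The choice $C=I$ and \eqref{eq:affinetest} give
\begin{equation*}
 \cH u+\eta u\le(1-r/r_\eps)\Psi+N\eps\le N\eps,
\end{equation*}
because $(1-r/r_\eps)r\le\eps$. Apply Lemma~\ref{lem:verify} with $U=\X^2$ and let $\eps\downarrow0$.
\end{proof}

\subsection{Polynomial certificates}

\begin{assumption}[Compactness and ellipticity]
\label{ass:ell}
The domain $\Omega$ is compact, and $\nu_0I\preceq A_i(x)\preceq\nu_1I$ for all $i,x$, where $\nu_0>0$.
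\end{assumption}

Near $\D$, the second derivatives of $r$ are unbounded. To obtain inequalities with bounded coefficients there, we use the mirror coupling of \cite{lindvall}. Given $i,x,y$ and a unit vector $\be$, put
\begin{align*}
 \bm w&=\frac{G_i(y)^{-1}\be}{\|G_i(y)^{-1}\be\|},\qquad C_{\be}=I-2\bm w\bm w^\top,\\
 S&=\begin{bmatrix}G_i(x)\\G_i(y)C_{\be}\\ \be^\top(G_i(x)-G_i(y)C_{\be})\end{bmatrix},\\
 f^{\rm rad}&=\langle\be,f_i(x)-f_i(y)\rangle\\
 &\quad+r^{-1}\|(I-\be\be^\top)(G_i(x)-G_i(y))\|_{\rm F}^2,
\end{align*}
where $\|\cdot\|_{\rm F}$ is the Frobenius norm and $f^{\rm rad}=0$ at $x=y$. For a function $F(x,y,r)$ of $2n+1$ variables, let
\begin{align*}
 \cR_{\be}F={}&f_i(x)^\top\nabla_xF+f_i(y)^\top\nabla_yF\\
 &+f^{\rm rad}\partial_rF+\tr(SS^\top\nabla^2F),
\end{align*}
evaluated at $(x,y,\|x-y\|)$. The vector $G_i(y)\bm w$ is parallel to $\be$. Hence, for $x\ne y$ and $\be=(x-y)/r$, the chain rule gives
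\begin{equation}
 \cL^{C_{\be}}\big[F(x,y,\|x-y\|)\big]=\cR_{\be}F.
 \label{eq:chain}
\end{equation}
After enlarging $L$, we have $|f^{\rm rad}|\le Lr$, and the last row of $S$ has norm at least $2\sqrt{\nu_0}-Lr$. For a smooth concave nondecreasing $\phi(r)$ and every unit vector $\be$, it follows that
\begin{equation}
 \cR_{\be}\phi\le\nu_0\phi''+Lr\phi',\qquad r\le\sqrt{\nu_0}/L.
 \label{eq:radial}
\end{equation}

\begin{definition}[Strict polynomial certificate]
\label{def:cert}
A \emph{strict polynomial certificate at rate $\eta$} consists of $\rho\in(0,1)$ and polynomials $\Phi_{ij}(x,y)$, $i\ne j$, and $\Phi_{ii}(x,y,r)$. With $F_i=r\Phi_{ii}$, its cost is
\begin{equation}
 c_{ij}=\Phi_{ij}\ \ (i\ne j),\qquad c_{ii}=F_i(x,y,\|x-y\|).
 \label{eq:polycost}
\end{equation}
The following conditions are required.

(C1) On $\cK=\{p\in\X^2:d_0\ge\rho\}$, we have $c>0$ and $\cH c+\eta c<0$, and \eqref{eq:neumann} holds strictly.

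(C2) At every $p=(x,i,y,i)$ with $r\le\rho$, and for every unit vector $\be$,
\begin{equation*}
 \Phi_{ii}>0,\quad\partial_rF_i>0,\quad\cR_{\be}F_i+\cJ c+\eta c<0.
\end{equation*}
At these points $\Phi_{ii}$, differentiated with its last argument held fixed, satisfies \eqref{eq:neumann} strictly.
\end{definition}

We need one result from elliptic regularity theory. Write $B_R$ for the open ball of radius $R$ about the origin in $\R^d$.

\begin{lemma}[Pucci equation {\cite{caffarelli}}]
\label{lem:pucci}
Let $0<a_0\le a_1$ and $\mathcal P(Y)=\max\{\tr(aY):a_0I\preceq a\preceq a_1I\}$. For every Lipschitz function $g$ on $\overline{B}_{2R}$, there is $\psi\in C^2(B_{2R})$ with
\begin{equation*}
 \mathcal P(\nabla^2\psi)=-g,\qquad\|\psi\|_{C^1(B_R)}\le N\|g\|_{L^{d+1}(B_{2R})},
\end{equation*}
where $N$ depends only on $d,a_0,a_1,R$.
\end{lemma}

Here $\psi$ is the solution with zero boundary values. It is $C^2$ by the Evans-Krylov and Schauder theorems for convex operators. The bound combines the Alexandrov-Bakelman-Pucci estimate, the interior $W^{2,d+1}$ estimate, and Morrey's embedding; see \cite[Chs.~3 and 6--9]{caffarelli}.

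\subsection{Main result}

\begin{thm}[No loss of rate]
\label{thm:lossless}
Let Assumptions~\ref{ass:reg} and~\ref{ass:ell} hold and let $\eta>0$. A strict polynomial certificate at rate $\eta$ exists if and only if $\eta<\eta_\star$. Its coefficients and $\rho$ can be taken rational. The cost of any such certificate lies between two positive multiples of $d_0$ and satisfies \eqref{eq:goal} for all probability laws $\mu,\tilde\mu$.
\end{thm}

\begin{proof}
We first show that a certificate gives contraction. Steps 2--6 then turn an arbitrary contracted admissible cost into a certificate.

\emph{Step 1: soundness.}
Let $c$ be the cost of a certificate. The positivity conditions and compactness make $c$ comparable to $d_0$. For $i=j$, $0<r\le\rho$, and $x\in\partial\Omega$,
\begin{equation*}
 \langle\nabla_xc,\bn(x)\rangle=\frac{\partial_rF_i}{r}\langle x-y,\bn(x)\rangle+r\langle\nabla_x\Phi_{ii},\bn(x)\rangle\ge0,
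\end{equation*}
and the same argument applies in $y$. Thus $c$ is regular. Conditions (C1) and (C2) are strict inequalities for continuous functions on compact sets, so they persist at a slightly larger rate. By \eqref{eq:chain} they imply \eqref{eq:test} at that rate. Theorem~\ref{thm:exact} gives \eqref{eq:goal} and $\eta<\eta_\star$.

\emph{Step 2: choice of constants.}
Now let $0<\eta<\eta_\star$. There is a Borel cost $c$ with $md_0\le c\le1$ that is contracted at a rate $\eta_0>\eta$. Fix $\eta<\eta_2<\eta_1<\eta_0$, and choose $\alpha\in(0,1)$ with $\alpha\eta_0-(1-\alpha)L>\eta_1$.

Let $\phi(r)=4(1-e^{-br})$. Where $\phi\le2$, we have $r\le b^{-1}\ln2$, $\phi''\le-2b^2$, and $r\phi'\le2$. By \eqref{eq:radial}, we can fix $b$ so large that
\begin{equation}
 \cR_{\be}\phi\le-3\Lambda-3\eta_0-1\qquad\text{where }\phi\le2.
 \label{eq:margin}
\end{equation}
Since $\alpha<1$, there is a rational $\rho$ with $0<\rho<\min\{1,\operatorname{diam}\Omega\}$ and
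\begin{equation}
 \phi(r)\le(mr)^\alpha,\qquad0\le r\le2\rho.
 \label{eq:rho}
\end{equation}
Finally, choose $\theta\in(0,1)$ so small that
\begin{equation*}
 \hat\eta:=\alpha\eta_0\Big(1-\frac\theta{m\rho}\Big)-(1-\alpha)L>\eta_1.
\end{equation*}

\emph{Step 3: multiplicative inf-convolution.}
We use a multiplicative version of the inf-convolution from viscosity theory \cite{cil}. For $\eps>0$ and $\xi\in\R^{2n}$, define
\begin{equation}
 v_{ij}(\xi)=\inf_{\xi'\in\Omega^2}\big(c_{ij}(\xi')+\theta\big)^\alpha\Big(1+\frac{\|\xi-\xi'\|^2}{\eps^2}\Big)^{1-\alpha}.
 \label{eq:infconv}
\end{equation}
The functions under the infimum have uniformly bounded $C^2$ norms on bounded sets, and each satisfies \eqref{eq:neumann} by \eqref{eq:convex}. In particular, $v_{ij}$ is locally Lipschitz and semiconcave. By Alexandrov's theorem, it has a second-order expansion almost everywhere.

On $\X^2$ we have $\theta\le v\le2$. There the infimum can be restricted to
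\begin{equation*}
 \|\xi-\xi'\|\le\delta:=\eps(3/\theta)^{1/(2-2\alpha)},
\end{equation*}
because all other terms exceed $3$. Take $\eps$ so small that $4m\delta\le\theta$. Let $p'$ have such positions $\xi'$ and the same modes as $p$. Then $d_0(p')\ge d_0(p)-2\delta$, so
\begin{equation}
 c(p')+\theta\ge md_0(p)+\theta/2,\qquad v(p)>(md_0(p))^\alpha.
 \label{eq:vlower}
\end{equation}

Take any coupling $p'_t$ of the two time-$t$ laws started from $p'$. Glue to each of its components the coupling of Lemma~\ref{lem:sync}. This produces a coupling $p_t$ of the laws started from $p$. Let $B$ be the event that neither of the two synchronous pairs has had a mode mismatch by time $t$. With $\xi_t,\xi'_t$ denoting the positions,
\begin{align*}
 \Pr(B^c)&\le2Lte^{Lt}\delta,\\
 \E\big[\|\xi_t-\xi_t'\|^2\ind_B\big]&\le e^{Lt}\|\xi-\xi'\|^2.
\end{align*}
On $B$, use $\xi'_t$ as a competitor in the definition of $v(p_t)$. On $B^c$, use $v\le2$. Apply H\"older's inequality with exponents $1/\alpha$ and $1/(1-\alpha)$, and then optimize the coupling $p'_t$. The result is
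\begin{align*}
 \cT_tv(p)\le{}&\big(e^{-\eta_0t}c(p')+\theta\big)^\alpha e^{(1-\alpha)Lt}\\
 &\times\Big(1+\frac{\|\xi-\xi'\|^2}{\eps^2}\Big)^{1-\alpha}+4Lte^{Lt}\delta.
\end{align*}
If $p\in\cK$, then $c(p')+\theta\ge m\rho$ by \eqref{eq:vlower}, and hence
\begin{equation*}
 e^{-\eta_0t}c(p')+\theta\le(c(p')+\theta)\Big(e^{-\eta_0t}+\frac{\eta_0t\theta}{m\rho}\Big).
\end{equation*}
Taking the infimum over $\xi'$ gives
\begin{equation*}
 \cT_tv(p)\le(1-\hat\eta t)v(p)+4L\delta t+o(t).
\end{equation*}
Fix $\eps$ so small that also $4L\delta\le(\hat\eta-\eta_1)\theta$. Lemma~\ref{lem:lower} now yields
\begin{equation}
 \cH v\le-\eta_1v\qquad\text{a.e. on }\cK.
 \label{eq:Hv}
\end{equation}

\emph{Step 4: the diagonal and uniform ellipticity.}
On $\R^{2n}$, set $w_{ij}=v_{ij}$ for $i\ne j$ and $w_{ii}=\min\{v_{ii},\phi(r)\}$. By \eqref{eq:rho} and \eqref{eq:vlower}, $\phi<v_{ii}\le2$ on $\Omega^2\cap\{r\le2\rho\}$. Hence $w_{ii}=\phi(r)$ in a neighborhood of this set. Near $\{d_0\ge\rho/2\}$, each $w_{ij}$ is again an infimum of functions that have uniformly bounded $C^2$ norms and satisfy \eqref{eq:neumann}.

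If $w(p)=v(p)$, then $p\in\cK$, and \eqref{eq:comparison} and \eqref{eq:Hv} apply at almost every such point. Otherwise $i=j$ and $w_{ii}=\phi(r)<2$ near $\xi$. In that case we use \eqref{eq:chain}, \eqref{eq:margin}, and $\cJ w\le2\Lambda$. Together, the two cases give $\cH w\le-\eta_1w$ a.e. on $\X^2$.

For $\kappa\in(0,1]$, let $\cH_\kappa$ be \eqref{eq:H} with the minimum restricted to $\|C\|\le1-\kappa$. Then
\begin{equation*}
 \cH\le\cH_\kappa=(1-\kappa)\cH+\kappa\cH_1\le\cH_1.
\end{equation*}
On $\{d_0\ge\rho/2\}$, the function $w$ has a positive lower bound. Also $\cH_1w=\cL^0w+\cJ w$ is bounded above there, since $w$ is Lipschitz and semiconcave. We can therefore fix $\kappa>0$ with
\begin{equation}
 \cH_\kappa w\le-\eta_2w\qquad\text{a.e. on }\{d_0\ge\rho/2\}.
 \label{eq:Hw}
\end{equation}
By continuity, \eqref{eq:Hw} holds at every point of the shell $\mathcal S=\{p\in\X^2:i=j,\ \rho\le r\le2\rho\}$.

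For $\|C\|\le1-\kappa$ we have $\kappa\nu_0I\preceq\Sigma^C\preceq2\nu_1I$. Let $\mathcal P$ be the Pucci operator on $\R^{2n}$ with these two constants. For functions $u,\psi$ that are $C^2$ at the point considered,
\begin{equation}
 \cH_\kappa(u+\psi)\le\cH_\kappa u+\mathcal P(\nabla^2\psi)+N\|\psi\|_{C^1},
 \label{eq:subadd}
\end{equation}
where the norm is taken over all mode pairs.

\emph{Step 5: mollification and correction.}
Let $\zeta_\ell\ge0$ be a standard mollifier on $\R^{2n}$ supported in $\overline B_\ell$. For equal modes, let $\chi(r)\in[0,1]$ be smooth, equal to $1$ for $r\le\rho$ and to $0$ for $r\ge2\rho$. For unequal modes, put $\chi=0$. Define
\begin{equation*}
 w^\ell=\chi\phi+(1-\chi)(w*\zeta_\ell).
\end{equation*}
As $\ell\downarrow0$, $w^\ell\to w$ uniformly on $\X^2$, and the convergence is in $C^2$ on $\mathcal S$. On $\cK$, the gradients of $w^\ell$ are uniformly bounded and their Hessians are uniformly bounded above. Both converge to those of $w$ wherever $w$ has a second-order expansion, as one sees by inserting the expansion in the convolution. It follows from \eqref{eq:Hw} that the continuous functions
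\begin{equation*}
 g^\ell=\max\{\cH_\kappa w^\ell+\eta_2w^\ell,0\}\qquad\text{on }\cK
\end{equation*}
are uniformly bounded and tend to zero a.e. Thus $g^\ell\to0$ in $L^{2n+1}(\cK)$. In addition, $g^\ell\to0$ uniformly on $\mathcal S$.

Choose $R$ with $\Omega^2\subset B_R$. Let $\cK_{ij}\subset\Omega^2$ be the $(i,j)$ section of $\cK$, and put
\begin{equation*}
 \hat g^\ell_{ij}(\xi)=\max_{\xi'\in\cK_{ij}}\max\{g^\ell_{ij}(\xi')-k\|\xi-\xi'\|,0\}.
\end{equation*}
This Lipschitz function decreases to $g^\ell_{ij}\ind_{\cK_{ij}}$ as $k\to\infty$. Choose $k=k(\ell)$ so that $\hat g^\ell_{ij}\to0$ in $L^{2n+1}(B_{2R})$. Lemma~\ref{lem:pucci} supplies $C^2$ functions with
\begin{equation*}
 \mathcal P(\nabla^2\psi^\ell_{ij})=-\hat g^\ell_{ij},\qquad\|\psi^\ell_{ij}\|_{C^1(B_R)}\to0.
\end{equation*}
Set $u^\ell=w^\ell+(1-\chi)\psi^\ell$. The Hessian of $(1-\chi)\psi^\ell$ is $(1-\chi)\nabla^2\psi^\ell+o(1)$. Hence \eqref{eq:subadd} gives, uniformly on $\cK$,
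\begin{align}
 \cH u^\ell+\eta_2u^\ell&\le g^\ell-(1-\chi)\hat g^\ell+o(1)\notag\\
 &\le\chi g^\ell+o(1)=o(1).
 \label{eq:Hu}
\end{align}

We also claim that, uniformly on $\cK$,
\begin{equation}
 \langle\nabla_xu^\ell,\bn(x)\rangle\ge-o(1)\qquad\text{if }x\in\partial\Omega,
 \label{eq:almostneumann}
\end{equation}
and likewise in $y$. Since $\psi^\ell\to0$ in $C^1$, it suffices to treat $w^\ell$. On $\mathcal S$, use the convergence to $\phi(r)$. At any other point of $\cK$ with $x\in\partial\Omega$, consider the fixed direction $(\bn(x),0)$. Each function in the family defining $w_{ij}$ has a nonnegative derivative in this direction at $\xi$, and thus a derivative at least $-N\ell$ on the ball of radius $\ell$ about $\xi$. The corresponding bound on difference quotients passes to the infimum, and then to the convolution. This proves \eqref{eq:almostneumann}.

\emph{Step 6: strictness and polynomial approximation.}
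Fix an interior point $x_0$ and let $V=\|x-x_0\|^2+\|y-x_0\|^2$. By convexity, its outward normal derivatives are at least $2\operatorname{dist}(x_0,\partial\Omega)$. For $\eps_1>0$, define
\begin{align*}
 \Phi_{ij}(x,y)&=u^\ell_{ij}(x,y)+\eps_1V,\qquad i\ne j,\\
 \Phi_{ii}(x,y,r)&=\frac{\phi(r)}r+\frac{u^\ell_{ii}(x,y)-\phi(\|x-y\|)}{\|x-y\|}+\eps_1V.
\end{align*}
The function $\phi(r)/r$ is entire, and the second numerator vanishes for $\|x-y\|\le\rho$. Thus all $\Phi_{ij}$ are $C^2$ for $\xi\in B_R$. Let $\tilde c$ be the associated function \eqref{eq:polycost}. It equals $u^\ell+\eps_1V$ for unequal modes and $u^\ell+\eps_1rV$ for equal modes.

On $\cK$, $w$ has a positive lower bound, and \eqref{eq:Hu} gives
\begin{equation*}
 \cH\tilde c+\eta\tilde c\le-(\eta_2-\eta)w+N\eps_1+o(1),
\end{equation*}
with $N$ independent of $\ell$. By \eqref{eq:almostneumann}, the normal derivatives of $\tilde c$ on $\cK$ are at least $2\eps_1\rho\operatorname{dist}(x_0,\partial\Omega)-o(1)$. Choosing first $\eps_1$ and then $\ell$ small gives (C1), together with $0\le\tilde c\le3$ on $\X^2$.

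For $\|x-y\|\le\rho$, the function $F_i$ and its first two derivatives agree with those of $\phi(r)+\eps_1rV$. By \eqref{eq:margin},
\begin{equation*}
 \cR_{\be}F_i+\cJ\tilde c+\eta\tilde c\le-1+N\eps_1,
\end{equation*}
again with $N$ independent of $\ell$, so this is negative for small $\eps_1$. The other parts of (C2) follow from $\phi(r)/r>0$, $\phi'>0$, and the choice of $V$.

Conditions (C1) and (C2) are stable under small $C^2$ perturbations of the $\Phi_{ij}$ on $\Omega^2$, respectively $\Omega^2\times[0,\operatorname{diam}\Omega]$. Approximating them in $C^2$ by polynomials with rational coefficients completes the proof.
\end{proof}

\begin{corollary}[Metric and invariant law]
\label{cor:metric}
Under Assumption~\ref{ass:reg}, let a continuous cost with $md_0\le c\le\overline md_0$, $m>0$, be contracted at rate $\eta>0$. Then a metric with the same bounds is contracted at rate $\eta$. There is exactly one invariant law $\mu_\star$ with finite first moment, and
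\begin{equation*}
 \cW_c(\mu P_t,\mu_\star)\le e^{-\eta t}\cW_c(\mu,\mu_\star).
\end{equation*}
If Assumption~\ref{ass:ell} also holds, such a cost exists for every $\eta\in(0,\eta_\star)$.
\end{corollary}

\begin{proof}
We use path coupling \cite{bubley}. Let $\hat c(z,\tilde z)$ be the infimum of $\sum_k\min\{c(z_k,z_{k+1}),c(z_{k+1},z_k)\}$ over finite chains from $z$ to $\tilde z$. It is a metric between $md_0$ and $\overline md_0$. Since $\cW_{\hat c}\le\cW_c$, symmetry and the triangle inequality for $\cW_{\hat c}$ give $\cT_t\hat c\le e^{-\eta t}\hat c$.

The laws with finite first moment are complete for $\cW_{\hat c}$ \cite[Thm.~6.18]{villani}, and $P_t$ preserves them because the coefficients grow at most linearly. The commuting strict contractions $P_t$, $t>0$, have a common unique fixed point $\mu_\star$. Insert it in \eqref{eq:goal}. The last claim is Theorem~\ref{thm:lossless}.
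\end{proof}

\subsection{Comparison with earlier conditions}

The equal- and unequal-mode margins of \cite{zz} bound the left side of \eqref{eq:affinetest} from above, using one particular plan $\pi$ and envelopes for the coefficients. Theorem~\ref{thm:exact}(b) therefore contains \cite[Thm.~1]{zz} and replaces its hypothesis by a necessary and sufficient one. By Corollary~\ref{cor:metric}, the Foster-Lyapunov condition imposed in \cite[Cor.~1]{zz} is not needed for the existence of an invariant law on $\R^n$.

Mode-dependent noise forces a change of cost. Suppose that $\be^\top A_i(x)\be\ne\be^\top A_j(x)\be$ for some interior $x$ and unit vector $\be$. For copies started at $(x,i)$ and $(x,j)$, Lemma~\ref{lem:moments} shows that the two values of $\E|\langle\be,X_t-x\rangle|$ differ by an amount of order $\sqrt t$. The modes remain $(i,j)$ with probability $1-O(t)$. For every affine cost, $\cT_tc-c$ at $(x,i,x,j)$ is then at least a positive multiple of $\sqrt t$ for small $t$. No affine cost is contracted at any real rate.

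Under Assumption~\ref{ass:ell}, certificates also recover bounds on coupling times. Suppose that a Markov coupling keeps equal states together and that its meeting time satisfies $\sup_p\E_pe^{\eta\tau}<\infty$ for some $\eta>0$. Following the stopping-time idea of \cite{bordewich}, put $c(p)=\ind_{\{p\notin\D\}}\E_pe^{\eta\tau}$. This cost is admissible, and the Markov property shows that it is contracted at rate $\eta$. Every smaller positive rate thus has a polynomial certificate.

\section{Certificate Computation}
\label{sec:computation}

\subsection{Finite verification}

Definition~\ref{def:cert} consists of finitely many inequalities of the form $\Psi<0$ on a compact set. Each $\Psi$ is Lipschitz. For (C1), this follows from \eqref{eq:nuclear}, the properties of $\cJ$, and the $C^2$ boundary. For (C2), note that $S$ and $f^{\rm rad}$ are Lipschitz in $(x,y,\be)$, because $\|G_i(x)-G_i(y)\|\le Nr$. As in \cite{zz}, we use a Lipschitz bound $H$ and a finite $\delta$-net $\mathcal N$ of the compact set, and test whether
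\begin{equation}
 \max_{\mathcal N}\Psi+H\delta<0.
 \label{eq:mesh}
\end{equation}
This presupposes that the coefficients and $\bn$ can be evaluated, that nets can be generated, and that Lipschitz and ellipticity bounds are known.

\begin{proposition}[Convergence of verified rates]
\label{prop:mesh}
Let Assumptions~\ref{ass:reg} and~\ref{ass:ell} hold. Enumerate all rational data $(\eta,\rho,\Phi,\delta)$ with $\eta,\delta>0$ and $\rho\in(0,1)$, and accept those for which every test \eqref{eq:mesh} succeeds. A rational $\eta>0$ is accepted after finitely many steps if and only if $\eta<\eta_\star$. The largest rate accepted so far, taken to be zero initially, converges to $\eta_\star$.
\end{proposition}

\begin{proof}
Inequality \eqref{eq:mesh} implies $\Psi<0$ on the whole set. Conversely, if $\max\Psi<0$, then \eqref{eq:mesh} holds whenever $H\delta<-\max\Psi$. The claims follow from Theorem~\ref{thm:lossless}.
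\end{proof}

The enumeration proves termination but gives no bound on the running time. For a practical search, one may fix $\eta$, $\rho$, and the choices of $C$ and $\pi$ at the nodes. The sampled inequalities are then linear in the coefficients of $\Phi$.

\subsection{Radial certificates}

Simple regular costs already give explicit lower bounds on $\eta_\star$. The next one uses a concave profile, as in \cite{chenwang,eberle}, and a constant cost for unequal modes, as in \cite{cloez}. Put $D=\operatorname{diam}\Omega$. Suppose that $\kappa_0\ge0$, $\lambda_*>0$, and a function $\omega$ satisfy, for all $x,y,i$ and all $j\ne i$,
\begin{gather*}
 \langle x-y,f_i(x)-f_i(y)\rangle\le\kappa_0r^2,\\
 \sum_{k\ne i}|\lambda_{ik}(x)-\lambda_{ik}(y)|\le\omega(r),\\
 \lambda_{ij}(x)+\lambda_{ji}(y)+\sum_{k\ne i,j}\min\{\lambda_{ik}(x),\lambda_{jk}(y)\}\ge\lambda_*.
\end{gather*}

\begin{proposition}[Dimension-free rate]
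\label{prop:radial}
Let these bounds and Assumptions~\ref{ass:reg} and~\ref{ass:ell} hold, with each $G_i$ constant. Let $\phi\in C^2[0,D]$ be concave and nondecreasing, with $\phi(0)=0<\phi(D)\le\beta$. If
\begin{equation}
\begin{gathered}
 4\nu_0\phi''+\kappa_0r\phi'+\omega(r)(\beta-\phi)\le-\eta\phi\ \text{ on }(0,D],\\
 \lambda_*(\beta-\phi(D))\ge\eta\beta,
\end{gathered}
\label{eq:radialtest}
\end{equation}
then the cost $c_{ii}=\phi(r)$, $c_{ij}=\beta$ for $i\ne j$, is contracted at rate $\eta$. In particular, for constant $\omega$,
\begin{equation*}
 \eta_\star\ge\lambda_*e^{-bD},
\end{equation*}
where $b$ is the positive root of $4\nu_0b^2=\kappa_0Db+\omega+\lambda_*$.
\end{proposition}

\begin{proof}
The cost is regular and admissible. For equal modes, use $C_{\be}$ and a maximal coupling of the mode draws. Since $G_i$ is constant, the last row of $S$ has squared norm at least $4\nu_0$ and $f^{\rm rad}\le\kappa_0r$. The modes separate at rate at most $\omega(r)$. Thus $\cH c$ is at most the left side of the first inequality in \eqref{eq:radialtest}. For unequal modes, match jumps with the same target and let all other jumps occur separately. The modes meet at rate at least $\lambda_*$, so $\cH c\le-\lambda_*(\beta-\phi(D))$. Apply Theorem~\ref{thm:exact}(a).

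For the last claim, take $\phi=1-e^{-br}$ and $\beta=1$. The first left side in \eqref{eq:radialtest} is then at most $-\lambda_*e^{-br}$, and both inequalities hold with $\eta=\lambda_*e^{-bD}$.
\end{proof}

This rate is positive even if every mode is expansive, and it does not involve $f_i-f_j$.

\section{Examples}
\label{sec:examples}

\subsection{One-dimensional two-mode system}

The first example of \cite{zz} has $\Omega=[-1,1]$, $G_1=G_2=1$, and
\begin{align*}
 f_1(x)&=0.5x,&\lambda_{12}(x)&=\gamma+0.1\arctan|x|,\\
 f_2(x)&=-2x,&\lambda_{21}(x)&=0.05.
\end{align*}
Let $0<\gamma\le2$. Consider \eqref{eq:affinetest} at $(x,1,0,1)$ for small $x\ne0$. A jump of a single copy increases an affine cost, and a joint jump has rate at most $\gamma$. Hence $\cJ c\ge-\gamma a_{11}r$, and every affine cost has $\eta\le\gamma-0.5$. At $\gamma=0.2$, the failure of the certificate in \cite{zz} is therefore due to the cost itself.

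Now take $\phi=r-r^3/12$ and
\begin{equation}
 c_{11}=\phi,\qquad c_{22}=0.1\phi,\qquad c_{12}=c_{21}=10.
 \label{eq:examplecost}
\end{equation}
On $[0,2]$ we have $0\le\phi'\le1$, $4\phi''=-2r$, and $\phi\le\min\{r,4/3\}$. The couplings of Proposition~\ref{prop:radial} give
\begin{align*}
 (\cH c)_{11}&\le-2r+0.5r+r-0.9\gamma\phi\\
 &\le-(0.5+0.9\gamma)c_{11},\\
 (\cH c)_{22}&\le0.1(-4r+r^3/2+0.45\phi)\le-2.55c_{22},\\
 (\cH c)_{12}&\le\gamma\big(\tfrac2{15}-10\big)+0.05\big(\tfrac43-10\big),
\end{align*}
and the last bound also holds for $(\cH c)_{21}$. By Theorem~\ref{thm:exact}(a), the cost \eqref{eq:examplecost} is contracted at rate $\frac{74}{75}\gamma+\frac{13}{300}$.

Theorem~\ref{thm:lossless} also yields an upper bound for all admissible costs. For a strict certificate, the minimum of $c_{12}$ is attained at an interior point, because the outward normal derivatives are positive. At that point $\cL^Cc\ge0$ for every $C$, and $\cJ c\ge-(\lambda_{12}(x)+0.05)c_{12}$. Therefore
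\begin{equation*}
 \tfrac{74}{75}\gamma+\tfrac{13}{300}\le\eta_\star\le\gamma+0.13.
\end{equation*}
Table~\ref{tab:rates} lists the three cases considered in \cite{zz}.

\begin{table}[t]
\caption{Contraction rates for the two-mode example}
\label{tab:rates}
\centering
\footnotesize
\begin{tabular}{ccccc}
\toprule
$\gamma$&Reported in \cite{zz}&Any affine cost&Cost \eqref{eq:examplecost}&$\eta_\star$\\
\midrule
0.2&none&$\le-0.30$&$0.24$&$\le0.33$\\
1.0&$0.10$&$\le0.50$&$1.03$&$\le1.13$\\
2.0&$0.40$&$\le1.50$&$2.01$&$\le2.13$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Planar three-mode system}

The second example of \cite{zz} is posed on the centered disk of diameter $D=1$. Its linear drifts satisfy the one-sided bound with $\kappa_0=0.45$. Its affine rates $\lambda_{12},\lambda_{13},\lambda_{21},\lambda_{23},\lambda_{31},\lambda_{32}$ are bounded below by
\begin{equation*}
 2.89,\quad2.11,\quad0.17,\quad0.78,\quad0.13,\quad0.69,
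\end{equation*}
and have Lipschitz constants at most
\begin{equation*}
 0.62,\quad0.58,\quad0.15,\quad0.23,\quad0.14,\quad0.22.
\end{equation*}
We may thus take $\lambda_*=1.6$ and $\omega(r)=1.2r$. Let the three modes have arbitrary constant diffusion matrices $A_i\succeq I$. With $\phi=r-r^3/3$ and $\beta=5$, the first left side in \eqref{eq:radialtest} is at most $-1.55r$, and the second inequality reads $\eta\le1.6\cdot13/15$. This certifies $\eta=1.38$. The rate certified in \cite{zz} is $0.50$; it holds at every noise level, but only for a common isotropic diffusivity.

\section{Conclusion}

Minimizing the coupled generator over Brownian correlations and jump plans gives an exact contraction test for regular costs and, under common constant noise, for mode-weighted costs. On a compact convex domain with uniformly elliptic noise, strict polynomial certificates reach every positive rate below the optimum over all admissible costs, and each can be verified by finitely many evaluations. The converse does not cover degenerate noise or $\R^n$, since its proof uses ellipticity both near the diagonal and in the Pucci correction, and uses compactness throughout. It gives no bound on the polynomial degree in terms of $\eta_\star-\eta$, and we do not claim that $\eta_\star$ equals the spectral gap.

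\end{document}
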